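\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Hbb}{\mathbb{H}}
\newcommand{\Tbb}{\mathbb{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dph}{\mathrm{dist}_{\circ}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}

\title{Cyclic Relaxed Douglas-Rachford Splitting for Noisy Phase Retrieval Can Approximate Every Loop of Flows on a Torus}
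\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We investigate how the cyclic relaxed Douglas-Rachford algorithm depends on its relaxation parameter $\lambda\in[0,1]$, for phase retrieval problems made of complex subspaces and one magnitude constraint with noise of size $\delta$. Near a nondegenerate torus of noiseless solutions, the iterates converge linearly to an invariant torus and drift along it with speed $O(\delta^2)$. We compute this drift. For two sets and $\lambda<1$ it is a gradient field that does not depend on $\lambda$. For three or more sets it is universal. Given any continuous family of $\pi$-periodic $C^r$ vector fields $V_\lambda$ with $V_0=V_1$, we construct a single problem on which the relative phases of the iterates approximately follow $V_\lambda$, for all $\lambda$ at once, for an open set of noise directions and for all small $\delta$. The condition $V_0=V_1$ is necessary in this class of problems. In particular, for any two disjoint closed sets of parameters (with $0$ and $1$ identified), there are a problem and an open set of starting points for which the algorithm converges linearly modulo a global phase on the first set and is chaotic on the second.
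\end{abstract}

\section{Introduction}

Let $A_1,\dots,A_m$ be closed subsets of a Euclidean space. The feasibility problem
\begin{equation}\label{e:feas}
\mbox{Find } x\in\bigcap_{i=1}^m A_i
\end{equation}
is {\em inconsistent} if it has no solution, as is usual once one of the sets encodes noisy measurements. Projection algorithms are applied to such problems all the same, and the point on which they settle is taken as the reconstruction.

Write $P_A$ for the metric projector onto $A$ and $R_A:=2P_A-\Id$ for the reflector. The cyclic relaxed Douglas-Rachford algorithm with parameter $\lambda\in[0,1]$ is
\begin{subequations}\label{e:alg}
\begin{equation}
x^{(k+1)}\in T_\lambda x^{(k)},\qquad T_\lambda:=T_{1,2}\circ T_{2,3}\circ\dots\circ T_{m-1,m}\circ T_{m,1},
\end{equation}
where
\begin{equation}
T_{i,j}:=\frac{\lambda}{2}\left(R_{A_i}R_{A_j}+\Id\right)+(1-\lambda)P_{A_j}
\end{equation}
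\end{subequations}
is the two-set operator of Luke \cite{Luke05}. The family joins cyclic projections ($\lambda=0$) to the cyclic Douglas-Rachford method of Borwein and Tam \cite{BT} ($\lambda=1$). It was introduced in \cite{LMT,LST} and performed very well in the phase retrieval benchmarks of \cite{LST}.

For inconsistent nonconvex problems, local convergence was proved by Luke, Thao and Tam \cite{LTT} for $\lambda=0$, and by Dinh, Jansen and Luke \cite[Theorem 3]{DJL} for all $\lambda$. Both results assume that fixed points exist and satisfy a regularity condition. In \cite[Proposition 1 and Theorem 2]{DJL} the {\em shadows} $P_{A_1}x$ of fixed points of $T_\lambda$ are shown to be fixed points of cyclic projections for affine sets, and almost fixed points for nearly affine sets. This suggests that for smooth sets and small noise all members of the family find about the same reconstruction. On the other hand, \cite{DJL} reports iterates that approach an orbit instead of a point, and the experiments in \cite{DBJLM} show different success rates for $T_\lambda$ and for cyclic projections. Two questions remain. Must the iterates settle when the sets are smooth and almost consistent? And what does the behavior of $T_\lambda$ for one value of $\lambda$ imply about another?

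We answer both questions for phase retrieval problems in which $A_1,\dots,A_{m-1}$ are complex subspaces and $A_m$ prescribes the magnitudes of the entries, with noise $\delta\beta$. The noiseless signal consists of $d+1$ blocks whose phases are not fixed by the data. Under a nondegeneracy condition on the subspaces (Assumption \ref{a:1}), iterates that start near these solutions approach an invariant torus. On this torus the $d$ relative phases $\psi$ move by
\[
\psi\ \mapsto\ \psi+\delta^2W_\lambda(\psi)+O(\delta^3).
\]
We call $W_\lambda$ the {\em drift}. For $m=2$ and $\lambda<1$ it is a gradient field independent of $\lambda$. For $m\ge3$ it satisfies $W_0=W_1$. Our main result, Theorem \ref{t:main}, is a converse: {\em for $m\geq 3$, every continuous family $(V_\lambda)_{\lambda\in[0,1]}$ of $\pi$-periodic $C^r$ vector fields with $V_0=V_1$ is approximated, to any accuracy and uniformly in $\lambda$, by the dynamics of \eqref{e:alg} on a single problem}. The approximation holds for an open set of noise directions $\beta$ and for all sufficiently small $\delta>0$.

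Thus the iterates can be chaotic at arbitrarily small noise, with only one nonconvex set. When they do converge, modulo a global phase, the relative phases of the limit can follow any closed curve in a ball as $\lambda$ varies. These are worst-case statements. The subspaces are constructed for the purpose, and their dimension depends on the target family and on the accuracy.

For cyclic projections, a difference between two and three sets is known from Baillon, Combettes and Cominetti \cite{BCC}, who proved that the cycles for three or more convex sets have no variational characterization. Alternating projections near an intersection of two manifolds are analyzed in \cite{LM,AC}. Noll \cite{Noll} gives convergence results for two-set phase retrieval, together with a nonconvergent example for a pathological constraint. Chaotic behavior of related projection maps was described on numerical grounds in \cite{ERT}. The strategy of realizing prescribed vector fields on invariant manifolds comes from the work of Pol\'a\v{c}ik \cite{Pol} on parabolic equations; see \cite{Tao,AFP} for other universality theorems. Our reduction uses the graph transform \cite{Fen,HPS} and resembles the phase reduction of coupled oscillators \cite{Kur}. That a cycle of projections can shift a phase goes back to Pancharatnam \cite{Pan}. The new ingredients are the formula for the drift and a construction that controls its dependence on $\psi$ and on $\lambda$ at the same time.

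Section \ref{s:notation} describes the model. In section \ref{s:drift} we compute the drift (Theorem \ref{t:drift}) and prove that drifts approximate every family as above (Theorem \ref{t:dense}). In section \ref{s:quant} we show that the drift governs the actual iterates (Theorem \ref{t:reduction}) and deduce Theorem \ref{t:main} and its corollaries.

\section{Notation and definitions}\label{s:notation}

We work in $\Ebb=\Cbb^N$ with the real inner product $\re\langle\cdot,\cdot\rangle$. The operations $\re$, $\im$, $|\cdot|$, conjugation, products and quotients act entrywise, and $\one$ is the vector of ones. For $b>0$ the projector onto $\{x:|x|=b\}$ is $x\mapsto bx/|x|$ at all points with no zero entry. Wherever the projectors are single-valued we have (cf.\ \cite[Lemma 4]{DJL})
\begin{equation}\label{e:Tij}
T_{i,j}x=P_{A_j}x-\lambda(\Id-P_{A_i})R_{A_j}x .
\end{equation}
The distance modulo the global phase is $\dph(x,y):=\min_{t\in\R}\|x-e^{\ii t}y\|$. We put $\Tbb^d:=(\R/2\pi\Zbb)^d$ and $\|V\|_{C^r}:=\max_{0\le j\le r}\sup\|D^jV\|$.

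\begin{definition}[block model]\label{d:model}
Let $d,\ell\ge1$, $m\geq 2$ and $N=(d+1)\ell$. Partition $\{1,\dots,N\}$ into blocks $I_0,\dots,I_d$ of size $\ell$, and let $L\subseteq\Ebb$ be the space of vectors that are constant on each block. A {\em block model} consists of complex subspaces $A_1,\dots,A_{m-1}$ containing $L$. Given a {\em noise direction} $\beta\in\R^N$ and a small {\em noise level} $\delta$, the last set is
\[
A_m:=\{x\in\Ebb:|x|=b\},\qquad b:=\one+\delta\beta .
\]
\end{definition}

For $\theta\in\R^{d+1}$ let $Z_\theta$ be the unitary map that multiplies block $I_a$ by $e^{\ii\theta_a}$. When $\delta=0$, every point of the torus $M:=\{Z_\theta\one:\theta\in\R^{d+1}\}$ solves \eqref{e:feas}. Define the real subspace
\[
\Hbb:=\Big\{\eta\in\Ebb:\sum_{j\in I_a}\im\eta_j=0,\ a=0,\dots,d\Big\}.
\]
Its orthogonal complement $\Hbb^\perp=L\cap\ii\R^N$ is the tangent space to $M$ at $\one$. For $0<\rho<1$ the set
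\[
U_\rho:=\{Z_\theta(\one+\eta):\theta\in\Tbb^{d+1},\ \eta\in\Hbb,\ \|\eta\|\le\rho\}
\]
is a neighborhood of $M$ with smooth coordinates $(\theta,\eta)$, since $\theta_a$ is the argument of the sum of the entries in $I_a$. The {\em relative phases} are $\psi:=\Delta\theta\in\Tbb^d$, where
\[
\Delta(t_0,\dots,t_d):=(t_1-t_0,\dots,t_d-t_0).
\]
The pair $(\psi,\eta)$ determines a point up to the global phase. For $i<m$ we write $P_i$ for the projector onto $Z_\theta^{-1}A_i$, and $Q_i:=\Id-P_i$. These operators depend on $\theta$ only through $\psi$, and $P_i$ fixes $L$ pointwise.

The following standing assumption also fixes the range $\Lambda$ of the parameter $\lambda$.

\begin{assumption}\label{a:1}
The block model satisfies one of the following.
\begin{enumerate}[(a)]
\item $m\ge3$, $A_1\cap A_2=L$ and $A_1+A_2=\Ebb$. In this case $\Lambda:=[0,1]$.
\item $m=2$ and $Z_\theta^{-1}A_1\cap\ii\R^N=\Hbb^\perp$ for all $\theta$. In this case $\Lambda:=[0,\bar\lambda]$ for an arbitrary fixed $\bar\lambda<1$.
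\end{enumerate}
\end{assumption}

In case (a), $M$ is exactly the solution set of the noiseless problem.

\begin{definition}[loops of vector fields]
For $r\ge1$ let $\mathcal X^r$ be the Banach space of continuous maps $\lambda\mapsto V_\lambda$ from $[0,1]$ to $C^r(\Tbb^d;\R^d)$, with norm $\max_\lambda\|V_\lambda\|_{C^r}$. A {\em loop} is an element of $\mathcal X^r$ such that $V_0=V_1$ and each $V_\lambda$ is $\pi$-periodic in every variable. The space of loops is denoted by $\mathcal V^r$.
\end{definition}

A loop is thus a closed curve of vector fields on the torus $(\R/\pi\Zbb)^d$. Periodicity is no restriction on the ball $\|\psi\|\le3/2$, which lies in the interior of a period cell.

\section{Analysis of the drift}\label{s:drift}

In this section we expand $T_\lambda$ near $M$ to second order in the noise level, and then determine how much freedom there is in the result. All $O(\cdot)$ terms are uniform in $\theta$, in $\lambda\in\Lambda$ and in $\beta$ from a bounded set.

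\subsection{Characterization of the drift}

The first lemma shows that, to first order, $T_\lambda$ leaves the phases fixed and contracts the remaining directions.

\begin{lemma}\label{l:lin}
Let Assumption \ref{a:1} hold. For small $\rho$ and $|\delta|$, the mapping $T_\lambda$ is single-valued on $U_\rho$ and has the form $(\theta,\eta)\mapsto(\theta+f,g)$, where $f$ and $g$ are smooth functions of $(\psi,\eta,\delta,\lambda,\beta)$ with
\begin{equation}\label{e:fg}
f=O(\|\eta\|^2+\delta^2),\qquad g=G\eta+\delta g_0+O(\|\eta\|^2+\delta^2).
\end{equation}
Here $\eta\mapsto G\eta+g_0$ is the restriction to $\Hbb$ of the operator \eqref{e:alg} for the affine sets
\begin{equation}\label{e:affine}
Z_\theta^{-1}A_1,\ \dots,\ Z_\theta^{-1}A_{m-1},\ \beta+\ii\R^N .
\end{equation}
Moreover, there is $\kappa<1$ with $\|G\|\le\kappa$ for all $\psi$ and all $\lambda\in\Lambda$.
\end{lemma}

\begin{proof}
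Every projection in the cycle is taken at a point near $M$, so $T_\lambda$ is single-valued and smooth. The projector $P_{A_m}$ commutes with $Z_\theta$ and satisfies
\[
P_{A_m}(\one+y)=\one+\delta\beta+\ii\im y+O(\|y\|^2+\delta^2).
\]
Since $P_i\one=\one$, it follows that
\[
Z_\theta^{-1}T_\lambda Z_\theta(\one+\eta)=\one+G\eta+\delta g_0+O(\|\eta\|^2+\delta^2).
\]
The direction spaces of the sets \eqref{e:affine} contain $\Hbb^\perp$, and $\beta\in\Hbb$. Their projectors therefore map $\Hbb$ into $\Hbb$. Hence $G\eta+\delta g_0\in\Hbb$, which gives \eqref{e:fg}.

To bound $G$, put $P_m:=\ii\im$ and $Q_m:=\re$. The factors of $G$ are
\[
G_{i,j}=P_j-\lambda Q_i(P_j-Q_j).
\]
They are firmly nonexpansive, because $2G_{i,j}-\Id=(\Id-2\lambda Q_i)(P_j-Q_j)$ is nonexpansive. So $\|G\eta\|\le\|\eta\|$, and equality forces $\eta$ to be fixed by every factor. Suppose $G_{i,j}\eta=\eta$, and put $p=P_j\eta$, $n=Q_j\eta$ and $w=Q_i(p-n)$. Then $n=-\lambda w$, and
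\[
\lambda^2\|w\|^2=\|n\|^2=-\re\langle n,p-n\rangle=\lambda\|w\|^2 .
\]
If $\lambda<1$, this gives $n=0$. Then $\eta$ lies in the range of every $P_j$, and so $\eta\in\Hbb^\perp$.

If $\lambda=1$ we are in case (a). For $(i,j)=(1,2)$ the equation $n=-Q_1(p-n)$ shows that $n$ is orthogonal to both $Z_\theta^{-1}A_1$ and $Z_\theta^{-1}A_2$. Thus $n=0$ and $Q_1p=0$, that is, $\eta\in L$. Now $\eta=G_{m,1}\eta=\eta-\re\eta$ gives $\eta\in\Hbb^\perp$ again.

Hence $\|G\eta\|<\|\eta\|$ for all nonzero $\eta\in\Hbb$, and compactness provides $\kappa$.
\end{proof}

Let $\zeta:=(\Id-G)^{-1}g_0\in\Hbb$ be the fixed point of the affine problem. It is smooth in $(\psi,\lambda)$ and linear in $\beta$. The next theorem gives the change of the phases in one cycle that starts at $\eta=\delta\zeta$.

\begin{theorem}[the drift]\label{t:drift}
Let Assumption \ref{a:1} hold. The system
\begin{equation}\label{e:system}
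\begin{aligned}
p_m&=\beta+\ii\im\xi, & n_m&=(1-\lambda)(\xi-p_m)+\lambda\re\nu,\\
p_i&=P_ip_{i+1}, & n_i&=Q_i\big((1-\lambda)p_{i+1}+\lambda n_{i+1}\big)\quad(i=m-1,\dots,1),\\
\xi&=p_1, & \nu&=n_1
\end{aligned}
\end{equation}
has exactly one solution with $\xi,\nu\in\Hbb$, and $\zeta=\xi+\nu$. At $\eta=\delta\zeta$ we have $f=\delta^2F/\ell+O(\delta^3)$, where $F=(F_0,\dots,F_d)$ is given by
\begin{equation}\label{e:force}
F_a=\sum_{j\in I_a}\Big[(\beta-\re\xi)(\im\xi-\lambda\im\nu)-\lambda\,\re\nu\,\im\nu\Big]_j .
\end{equation}
\end{theorem}

We call $F$ the {\em force} and $W_\lambda:=\Delta F/\ell$ the {\em drift}.

\begin{proof}
Run one cycle for the sets \eqref{e:affine} from a point $\eta\in\Hbb$, and put $\xi=P_1\eta$ and $\nu=Q_1\eta$. The first reflection is $y=\xi-\nu$. Its residual with respect to $\beta+\ii\R^N$ is the real vector $w=\re y-\beta$. By \eqref{e:Tij} the first step leads to $x_m=\xi-\lambda w$. The projection of $x_m$ onto $\beta+\ii\R^N$ is $p_m$, and $x_m-p_m=n_m$. The later steps are
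\[
x_i=p_{i+1}-\lambda Q_i(p_{i+1}-n_{i+1}),
\]
so that $P_ix_i=p_i$ and $Q_ix_i=n_i$. Thus \eqref{e:system} says precisely that $\eta=\xi+\nu$ is a fixed point, and the first claim follows from Lemma \ref{l:lin}.

Now apply $Z_\theta^{-1}T_\lambda Z_\theta$ to $\one+\delta\zeta$, whose block sums are real. By \eqref{e:Tij}, each step displaces its argument $x$ by
\[
-(\Id-P_{A_j})x-\lambda(\Id-P_{A_i})R_{A_j}x .
\]
Residuals with respect to the subspaces are orthogonal to $L$, so they do not change the block sums. Two terms remain:
\[
-\lambda(\Id-P_{A_m})(\one+\delta y)\quad\mbox{and}\quad-(\Id-P_{A_m})\big(\one+\delta x_m+O(\delta^2)\big).
\]
For $u=\one+\delta v+O(\delta^2)$ the vector $(\Id-P_{A_m})u=(|u|-b)u/|u|$ has imaginary part $\delta^2(\re v-\beta)\im v+O(\delta^3)$. The imaginary part of the new sum over $I_a$ is therefore
\[
\delta^2\sum_{j\in I_a}\Big[-\lambda w(\im\xi-\im\nu)-(\re\xi-\lambda w-\beta)\im\xi\Big]_j+O(\delta^3).
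\]
Substituting $w=\re\xi-\re\nu-\beta$ turns this into $\delta^2F_a+O(\delta^3)$. The real part of the sum is $\ell+O(\delta)$, and $f_a$ is its argument.
\end{proof}

The following proposition collects the features of the drift that do not depend on $\lambda$.

\begin{proposition}\label{p:rigid}
Let Assumption \ref{a:1} hold.
\begin{enumerate}[(i)]
\item The first-order shadow $\xi$ is independent of $\lambda$.
\item In case (a), $W_0=W_1$.
\item In case (b), $F=-\nabla\mathcal E(\theta)$ for every $\lambda\in\Lambda$, where
\[
\mathcal E(\theta):=\min_{x\in A_1}\tfrac12\|\re(Z_\theta^{-1}x)-\beta\|^2 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i). We have $\xi=P_1\cdots P_{m-1}(\beta+\ii\im\xi)$. The linear part of the right side is a product of orthogonal projectors whose ranges intersect in $\Hbb^\perp$. It is a strict contraction on $\Hbb$, so this equation determines $\xi$.

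Part (ii). For $\lambda=1$ the pair $(\xi,0)$ solves \eqref{e:system}. Hence the bracket in \eqref{e:force} equals $(\beta-\re\xi)\im\xi$ for both $\lambda=0$ and $\lambda=1$.

Part (iii). Let $\xi\in Z_\theta^{-1}A_1$ minimize $\|\re\xi-\beta\|$. After subtracting an element of $\Hbb^\perp$ we may assume that $\xi\in\Hbb$. The real vector $v=\beta-\re\xi$ is orthogonal to $Z_\theta^{-1}A_1$. Substitution shows that \eqref{e:system} is solved by
\[
p_2=\xi+v,\qquad \nu=-n_2=\frac{1-\lambda}{1+\lambda}\,v .
\]
In particular $\xi$ is smooth in $\theta$ and $\im\nu=0$. Differentiate $\mathcal E$ along the minimizer $Z_\theta\xi$. By optimality only the explicit dependence on $\theta$ contributes, so
\[
\frac{\partial\mathcal E}{\partial\theta_a}=\sum_{j\in I_a}\big[(\re\xi-\beta)\im\xi\big]_j=-F_a. \qedhere
\]
\end{proof}

\begin{remark}
Part (i) is an instance of \cite[Proposition 1]{DJL}. Part (ii) reflects the observation in \cite[Corollary 3.1]{BT} that the cyclic Douglas-Rachford method started in the first set reproduces cyclic projections.
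\end{remark}

\subsection{Realization of drifts by networks of subspaces}

In this subsection $m\ge3$ and $\lambda\in[0,1]$. We will take $A_2=\dots=A_{m-1}$. Then $n_2=\lambda^{m-3}n_{m-1}$, and with $p=p_m$ the system \eqref{e:system} becomes
\begin{equation}\label{e:net}
\begin{aligned}
p&=\beta+\ii\im\xi,\qquad \xi=P_1P_2p,\\
\nu&=(1-\lambda)Q_1P_2p+\lambda^{m-2}Q_1Q_2\big[(1-\lambda)^2p+\lambda(1-\lambda)\xi+\lambda^2\re\nu\big].
\end{aligned}
\end{equation}
It is convenient to remove the common subspace $L$ from the description.

\begin{definition}[network]
A {\em network} consists of a finite set $J$ partitioned into possibly empty parts $J_0,\dots,J_d$, a vector $\beta\in\R^J$, and complex subspaces $B_1,B_2\subseteq\Cbb^J$ with $B_1\cap B_2=\{0\}$ and $B_1+B_2=\Cbb^J$. Let $Z_\theta$ multiply the coordinates in $J_a$ by $e^{\ii\theta_a}$, and let $P_i$ project onto $Z_\theta^{-1}B_i$. The {\em force} of the network is \eqref{e:force} with $J_a$ in place of $I_a$, evaluated at the solution $\xi,\nu\in\Cbb^J$ of \eqref{e:net}.
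\end{definition}

The next lemma shows that this force is well defined and occurs in a block model.

\begin{lemma}\label{l:realize}
For every network, \eqref{e:net} has a unique solution. For each $\ell>\max_a|J_a|$ there are a block model satisfying Assumption \ref{a:1}(a) and a linear map $\iota$, both independent of $\beta$, such that the force of the model for the noise direction $\iota\beta$ equals the force of the network.
\end{lemma}

\begin{proof}
Map the standard basis vectors indexed by $J_a$ to real orthonormal vectors that are supported in $I_a$ and have sum zero. This defines a complex linear isometry $\iota:\Cbb^J\to L^\perp$ commuting with $Z_\theta$ and with conjugation. Put
\[
A_1:=(\iota\Cbb^J)^\perp\oplus\iota B_1,\qquad A_2=\dots=A_{m-1}:=L\oplus\iota B_2 .
\]
Assumption \ref{a:1}(a) holds. The system \eqref{e:net} for the model splits along $\iota\Cbb^J\subseteq\Hbb$ and its orthogonal complement. On the first summand it is the system of the network. On the second it is homogeneous. By Theorem \ref{t:drift}, the first part has a unique solution and the solution of the second part is zero. Finally, \eqref{e:force} is a sum of inner products of real vectors over one block, and $\iota$ preserves these.
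\end{proof}

Forces add under direct sums of networks, and replacing $\beta$ by $t\beta$ multiplies the force by $t^2$. The forces of networks therefore form a convex cone. Our building blocks are chains, which produce a single Fourier mode in $\theta$ with explicit polynomial coefficients in $\lambda$. Let $e_0,\dots,e_d$ be the standard basis of $\R^{d+1}$, and put
\[
\mu:=-\lambda^m,\qquad \chi:=\lambda^{m-1}(1-\lambda)^2 .
\]

\begin{lemma}[chains]\label{l:chain}
Let $K\geq 1$ be odd, let $a_0,\dots,a_K\in\{0,\dots,d\}$ satisfy $a_0=a_K$, and let $\gamma\in\R$. Put
\[
\Theta:=2\sum_{i=1}^{(K-1)/2}(\theta_{a_{2i}}-\theta_{a_{2i-1}}).
\]
Then, for every $r$, the function
\begin{equation}\label{e:chain}
\sin(\Theta+\gamma)\Big[(1+\lambda-\lambda^2)e_{a_K}-\chi(2-\lambda)\mu^{K-1}e_{a_0}-\chi(3-2\lambda)\sum_{k=1}^{K-1}\mu^{K-1-k}e_{a_k}\Big]
\end{equation}
is a limit of forces of networks, in the $C^r$ norm and uniformly in $\lambda\in[0,1]$.
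\end{lemma}

\begin{proof}
{\em Step 1: the network.} Group the coordinates into nodes $0,\dots,K$, and place node $k$ in $J_{a_k}$. Nodes $0$ and $K$ have one coordinate each, with unit vectors $u_1$ and $v_K$. Each interior node $k$ has two coordinates and the orthonormal basis
\[
v_k=(1,\ii)/\sqrt2,\qquad u_{k+1}=\bar v_k .
\]
For $c\in\Cbb^K$ define
\[
\beta:=u_1+v_K,\qquad B_1(c):=\spn\{v_k+\bar c_ku_k:1\le k\le K\},\qquad B_2:=\spn\{u_1,\dots,u_K\}.
\]
These subspaces are complementary. We use the network with $B_1=B_1(t,\dots,t,te^{\ii\gamma})$ for small $t>0$. Then $Z_\theta^{-1}B_2=B_2$ and $Z_\theta^{-1}B_1=B_1(c)$, where $c_k=te^{\ii(\theta_{a_{k-1}}-\theta_{a_k})}$ with an additional factor $e^{\ii\gamma}$ for $k=K$. For these values,
\begin{equation}\label{e:Y}
Y:=c_1\bar c_2c_3\cdots\bar c_{K-1}c_K=t^Ke^{\ii(\Theta+\gamma)} .
\end{equation}
For general $c$, let $F^{(k)}(c,\lambda)$ be the contribution of node $k$ to \eqref{e:force} when $P_1$ and $P_2$ project onto $B_1(c)$ and $B_2$. By Lemma \ref{l:realize} and Cramer's rule, it is real analytic in $(c,\lambda)$.

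{\em Step 2: symmetries.} A real rotation of the two coordinates of an interior node $k$ multiplies $v_k$ by $e^{\ii s}$ and $u_{k+1}$ by $e^{-\ii s}$. It commutes with $\re$ and $\im$, fixes $\beta$ and $B_2$, and replaces $(c_k,c_{k+1})$ by $(e^{\ii s}c_k,e^{\ii s}c_{k+1})$. All node forces are therefore invariant under this substitution. A monomial $\prod_kc_k^{i_k}\bar c_k^{\,j_k}$ can occur in their Taylor series only if
\[
i_k-j_k=-(i_{k+1}-j_{k+1})\qquad(1\le k<K).
\]
Next consider conjugation followed by a change of sign of the second coordinate of each interior node. This antiunitary map fixes every $u_k$ and $v_k$, commutes with $\re$ and $\ii\im$, and maps $B_1(c)$ to $B_1(\bar c)$. It reverses the sign of \eqref{e:force}, so $F^{(k)}(\bar c,\lambda)=-F^{(k)}(c,\lambda)$. This excludes the monomials with $i_k=j_k$ for all $k$. Every remaining monomial involves all $K$ variables. Hence $F^{(k)}$ is a linear combination of $Y$ and $\bar Y$ plus terms of degree greater than $K$.

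The coefficients of $Y$ and $\bar Y$ can be read off modulo the ideal generated by all $c_k^2$, $c_k\bar c_k$ and $\bar c_k^2$. In Steps 3 and 4 we compute modulo this ideal. The system \eqref{e:net} is uniquely solvable there, because it is linear and is uniquely solvable at $c=0$.

{\em Step 3: solving the system.} Put $S:=\sum_kc_kv_ku_k^*$. Then $P_1=Q_2+S+S^*$, and so
\[
P_1P_2=S,\qquad Q_1P_2=P_2-S,\qquad Q_1Q_2=-S^* .
\]
We treat the two summands of $\beta$ separately.

For $\beta=u_1$, define $\alpha_0:=-2$ and $\alpha_k:=-c_k\bar\alpha_{k-1}/2$. We claim that the solution is
\[
\xi=\sum_{k=1}^K\alpha_kv_k,\qquad
\nu=(1-\lambda)(P_2p-\xi)=-(1-\lambda)\sum_{k=1}^K\big(\tfrac12\bar\alpha_{k-1}u_k+\alpha_kv_k\big).
\]
Indeed, the $u_k$-coefficient of $p=u_1+(\xi-\bar\xi)/2$ is $-\bar\alpha_{k-1}/2$, which gives $\xi=Sp$. The $v_k$-coefficients of $p$, $\xi$ and $\re\nu$ are linear combinations of $\alpha_k$ and $\bar\alpha_k$. They vanish after multiplication by $\bar c_k$. Hence $S^*$ annihilates the bracket in \eqref{e:net}, and the equation for $\nu$ holds.

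For $\beta=v_K$ we have $\xi=0$ and $p=v_K$. Put $\nu=\sum_k\tau_ku_k$. The $v_k$-coefficient of $\re\nu$ is $\bar\tau_{k+1}/2$ for $k<K$ and is zero for $k=K$. So \eqref{e:net} holds with
\[
\tau_K=-\lambda^{m-2}(1-\lambda)^2\bar c_K,\qquad \tau_k=-\tfrac12\lambda^m\bar c_k\bar\tau_{k+1}\quad(1\le k<K).
\]

The solution for $\beta=u_1+v_K$ is the sum of these two. Put $X_k:=\alpha_k\tau_{k+1}$ for $0\le k<K$. The recursions give $X_{K-1}=2\lambda^{m-2}(1-\lambda)^2\bar\alpha_K$ and $X_{k-1}=\lambda^m\bar X_k$. Therefore
\begin{equation}\label{e:X}
\lambda\im X_k=-2\chi\mu^{K-1-k}\im\alpha_K,\qquad \alpha_K=2^{1-K}Y .
\end{equation}

{\em Step 4: the node forces.} At node $K$ we have $\beta=1$, $\xi=\alpha_K$ and $\nu=-(1-\lambda)\alpha_K$. At node $0$ we have $\beta=1$, $\xi=0$ and $\nu=1-\lambda+\tau_1$. Terms quadratic in $(\alpha_K,\bar\alpha_K)$ or in $(\tau_1,\bar\tau_1)$ vanish, so
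\[
F^{(K)}=(1+\lambda-\lambda^2)\im\alpha_K,\qquad
F^{(0)}=-\lambda(2-\lambda)\im\tau_1=\tfrac12\lambda(2-\lambda)\im X_0 .
\]
At an interior node $k$, any two vectors $x=x'v_k+x''u_{k+1}$ and $y=y'v_k+y''u_{k+1}$ satisfy
\[
\sum_j\re x_j\im y_j=\tfrac12\im\big(x'y''+x''y'+\overline{x'}y'+\overline{x''}y''\big).
\]
At this node
\[
\beta=0,\qquad \xi=\alpha_kv_k,\qquad \nu=-(1-\lambda)\alpha_kv_k+\big(\tau_{k+1}-\tfrac12(1-\lambda)\bar\alpha_k\big)u_{k+1}.
\]
The sums of $\re\xi\im\xi$, $\re\xi\im\nu$ and $\re\nu\im\nu$ over the node are thus $0$, $\frac12\im X_k$ and $-(1-\lambda)\im X_k$, respectively. Hence
\[
F^{(k)}=\tfrac12\lambda(3-2\lambda)\im X_k .
\]

Combine these formulas with \eqref{e:Y}, \eqref{e:X} and Step 2. The force of the network equals $2^{1-K}t^K$ times \eqref{e:chain}, plus $t^{K+1}$ times a smooth function of $(t,\theta,\lambda)$. It remains to multiply $\beta$ by $(2^{1-K}t^K)^{-1/2}$ and let $t\to0$.
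\end{proof}

Lengthening a chain changes the powers of $\lambda$ in \eqref{e:chain}, and this can be done without changing $\Theta$. That is the idea behind the main result of this section.

\begin{theorem}[density]\label{t:dense}
Let $m\ge3$ and $d,r\ge1$. The closure in $\mathcal X^r$ of the set of all $\Delta F$, where $F$ is the force of a network, contains $\mathcal V^r$.
\end{theorem}

\begin{proof}
The closure $\mathcal C$ is a closed convex cone, so $\mathcal S:=\mathcal C\cap(-\mathcal C)$ is a closed linear subspace. Replacing $\gamma$ by $\gamma+\pi$ changes the sign of \eqref{e:chain}. Hence $\mathcal S$ contains the image under $\Delta$ of every function \eqref{e:chain}.

Fix $\mathbf k\in\Zbb^d$ and $\gamma\in\R$, and put $s(\psi):=\sin(2\mathbf k\cdot\psi+\gamma)$. The interior labels of a chain come in pairs $(a_{2i-1},a_{2i})$. The pairs $(0,a)$, $(a,0)$ and $(a,a)$ contribute $2\psi_a$, $-2\psi_a$ and $0$ to $\Theta$. Choose a sequence $\mathbf w$ of such pairs, with $2n$ labels in all, whose total contribution is $2\mathbf k\cdot\psi$.

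For $a\in\{1,\dots,d\}$ and $j\ge0$, consider the two label sequences
\[
(0,\ 0,0,\ \mathbf w,\ \underbrace{0,\dots,0}_{2j},\ 0)\quad\mbox{and}\quad(0,\ a,a,\ \mathbf w,\ \underbrace{0,\dots,0}_{2j},\ 0).
\]
Both have $K=2n+2j+3$ and $\Theta=2\mathbf k\cdot\psi$, and they differ only at nodes $1$ and $2$. Subtracting the corresponding functions \eqref{e:chain} shows that $\mathcal S$ contains
\[
\sigma(\lambda)\,\lambda^{2mj}\,s(\psi)\,\Delta(e_a-e_0),\qquad \sigma(\lambda):=\chi\,(3-2\lambda)(1-\lambda^m)\lambda^{2mn}.
\]
The vectors $\Delta(e_a-e_0)$, $a=1,\dots,d$, form a basis of $\R^d$. The function $\sigma$ is positive on $(0,1)$, and polynomials in $\lambda^{2m}$ are dense in $C[0,1]$. So the closed span of the functions $\sigma(\lambda)\lambda^{2mj}$ contains every continuous function with compact support in $(0,1)$, and hence every continuous function that vanishes at $0$ and $1$. It follows that
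\begin{equation}\label{e:modes}
u(\lambda)\,s(\psi)\in\mathcal S
\end{equation}
for every continuous $u:[0,1]\to\R^d$ with $u(0)=u(1)=0$.

For the label sequence $(a,\mathbf w,a)$, the bracket in \eqref{e:chain} equals $e_a$ at both $\lambda=0$ and $\lambda=1$. Subtracting a function of the form \eqref{e:modes} gives $s(\psi)\Delta e_a\in\mathcal S$. Thus \eqref{e:modes} holds whenever $u(0)=u(1)$.

Finally let $V\in\mathcal V^r$. Its Fej\'er means with respect to $\psi$ are finite sums of functions \eqref{e:modes} with $u(0)=u(1)$. They converge to $V$ in $\mathcal X^r$, since $\{V_\lambda:\lambda\in[0,1]\}$ is compact in $C^r$. Therefore $V\in\mathcal S$.
\end{proof}

\section{Quantitative convergence analysis}\label{s:quant}

We now show that the drift describes the iterates for all time. The following invariant graph lemma is of a standard type \cite{Fen,HPS}. We include the proof because our maps need not be invertible and we need uniform constants.

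\begin{lemma}\label{l:graph}
Let $r\ge1$, and consider a map
\begin{equation}\label{e:normalform}
(\psi,\omega)\mapsto\big(\psi+\delta^2a(\psi,\omega),\ G(\psi)\omega+e(\psi)+\delta c(\psi,\omega)\big)
\end{equation}
on $\Tbb^d\times\{\omega\in\Hbb:\|\omega\|\le R\}$. Suppose that $\|G(\psi)\|\le\kappa<1$, that $R\ge(1+\sup\|e\|)/(1-\kappa)$, and that $a,c,e,G$ have $C^{r+1}$ norms at most $C_0$. There are $\delta_0,C_1>0$, depending only on $r,\kappa,R,C_0$ and the dimensions, such that for $0<\delta\le\delta_0$ the map has an invariant graph $\omega=h(\psi)$ with $\|h\|_{C^r}\le C_1$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the set of $C^{r+1}$ maps $h:\Tbb^d\to\Hbb$ with $\sup\|D^jh\|\le R_j$ for $0\le j\le r+1$. Here $R_0=R$, and the other $R_j$ are chosen below. For fixed $R_j$ and small $\delta$, the map $\varphi_h:=\Id+\delta^2a(\cdot,h(\cdot))$ is a diffeomorphism of $\Tbb^d$, and $\varphi_h^{-1}=\Id+O(\delta^2)$ in $C^{r+1}$. The image of the graph of $h$ is the graph of
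\[
\Gamma h:=\big[Gh+e+\delta c(\cdot,h(\cdot))\big]\circ\varphi_h^{-1}.
\]
The product and chain rules give
\[
\sup\|D^j\Gamma h\|\le\kappa R_j+R_j'+O(\delta).
\]
Here $R_0'=\sup\|e\|$, while for $j\geq 1$ the number $R_j'$ depends only on $C_0,R_0,\dots,R_{j-1}$. The constant in $O(\delta)$ may depend on all the $R_i$. Choose $R_j:=(1+R_j')/(1-\kappa)$ successively for $j\ge1$, and then choose $\delta_0$ small. Then $\Gamma\mathcal H\subseteq\mathcal H$.

For $h,h'\in\mathcal H$ we have $\|\varphi_h^{-1}-\varphi_{h'}^{-1}\|_\infty\le O(\delta^2)\|h-h'\|_\infty$, and consequently
\[
\|\Gamma h-\Gamma h'\|_\infty\le(\kappa+O(\delta))\|h-h'\|_\infty .
\]
For small $\delta$ the iterates $\Gamma^n0$ therefore converge uniformly, and the graph of the limit is invariant. By the Arzel\`a-Ascoli theorem the limit is $C^r$ and satisfies the bounds $R_0,\dots,R_r$.
\end{proof}

The next theorem assumes neither the existence of fixed points nor metric subregularity.

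\begin{theorem}[linear convergence to an invariant torus]\label{t:reduction}
Let Assumption \ref{a:1} hold, let $r\ge1$, and let $\mathcal B\subset\R^N$ be bounded. There are $\rho,\delta_0,C>0$ and $q\in(0,1)$ such that, for all $\beta\in\mathcal B$, $\delta\in(0,\delta_0]$ and $\lambda\in\Lambda$, the mapping $T_\lambda$ is single-valued on $U_\rho$, maps $U_\rho$ into itself, and has the following properties.
\begin{enumerate}[(i)]
\item There is a map $h_\lambda:\Tbb^d\to\Hbb$ with $\|h_\lambda-\delta\zeta\|_{C^r}\le C\delta^2$ such that the torus $M_\lambda:=\{Z_\theta(\one+h_\lambda(\Delta\theta)):\theta\in\Tbb^{d+1}\}$ is invariant.
\item On $M_\lambda$ the relative phases evolve by a diffeomorphism $\varphi_\lambda$ of $\Tbb^d$ with
\[
\|\varphi_\lambda-\Id-\delta^2W_\lambda\|_{C^r}\le C\delta^3 .
\]
\item For each $x=Z_\theta(\one+\eta)\in U_\rho$ there is $\hat x\in M_\lambda$ with
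\[
\dph(T_\lambda^kx,T_\lambda^k\hat x)\le Cq^k(\|\eta\|+\delta)\qquad\forall k\ge0 .
\]
\end{enumerate}
The same conclusions hold, with the same $\zeta$ and $W_\lambda$, if $b$ and the subspaces $A_i$ are replaced by a real vector $\tilde b$ and complex subspaces $\tilde A_i$ such that
\begin{equation}\label{e:perturb}
\|\tilde b-b\|\le\delta^3,\qquad\|P_{\tilde A_i}-P_{A_i}\|\le\delta^3\quad(i=1,\dots,m-1).
\end{equation}
\end{theorem}

\begin{proof}
Near $M$, the operator $T_\lambda$ is a smooth function of the point, of $b$ and of the matrices $P_{A_i}$. A perturbation \eqref{e:perturb} therefore changes $f$ and $g$ by $O(\delta^3)$ in $C^{r+1}$. The perturbed operator still commutes with the global phase. We treat both cases together.

Parts (i) and (ii). Substitute $\eta=\delta\zeta(\psi)+\delta^2\omega$. By Taylor's formula in $\delta$, Lemma \ref{l:lin} and Theorem \ref{t:drift}, the image point satisfies
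\[
\psi^+=\psi+\delta^2W_\lambda(\psi)+O(\delta^3),\qquad
\eta^+=\delta\zeta(\psi)+\delta^2\big(G\omega+e(\psi)\big)+O(\delta^3).
\]
Here $e$ is smooth and independent of $\omega$ and $\delta$. The remainders are $O(\delta^3)$ in $C^{r+1}$ with respect to $(\psi,\omega)$, for $\omega$ in any fixed ball. The same is true of $\delta\zeta(\psi^+)-\delta\zeta(\psi)$. Hence $(\psi,\omega)\mapsto(\psi^+,\omega^+)$ has the form \eqref{e:normalform}, with $a=W_\lambda+O(\delta)$ and with uniform bounds. Lemma \ref{l:graph} gives an invariant graph $\omega=h(\psi)$, and $h_\lambda:=\delta\zeta+\delta^2h$ satisfies (i) and (ii).

Part (iii). Fix $\kappa<\kappa'<q<1$. For small $\rho$ and $\delta_0$ we have $\|D_\eta g\|\le\kappa'$ on $U_\rho$. Also $g=O(\delta)$ at $\eta=0$, so $U_\rho$ is mapped into itself after decreasing $\delta_0$. Let $(\psi_k,\eta_k)$ be the coordinates of $T_\lambda^kx$, with $\psi_k$ lifted to $\R^d$, and put $s_k:=\|\eta_k-h_\lambda(\psi_k)\|$. Comparing the images of $(\psi_k,\eta_k)$ and $(\psi_k,h_\lambda(\psi_k))$ gives
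\[
\|\psi_{k+1}-\varphi_\lambda(\psi_k)\|\le C's_k,\qquad \|\eta_{k+1}-h_\lambda(\varphi_\lambda(\psi_k))\|\le\kappa's_k
\]
for a uniform constant $C'$. The Lipschitz constant of $h_\lambda$ is $O(\delta)$. Therefore $s_{k+1}\le qs_k$ for small $\delta$.

We may also assume that $\varphi_\lambda^{-1}$ has Lipschitz constant at most $q^{-1/2}$. Then $\varphi_\lambda^{-k}(\psi_k)$ is a Cauchy sequence, and its limit $\hat\psi$ satisfies
\[
\|\psi_k-\varphi_\lambda^k(\hat\psi)\|\le\sum_{j\ge k}q^{-(j+1-k)/2}C'q^js_0=O(q^ks_0).
\]
Since $s_0\le\|\eta\|+O(\delta)$, any $\hat x\in M_\lambda$ with relative phases $\hat\psi$ satisfies (iii).
\end{proof}

Theorems \ref{t:dense} and \ref{t:reduction} together give the main result. In it the subspaces are chosen once for a whole compact set of loops, and the noise alone selects the loop.

\begin{theorem}[universality in the relaxation parameter]\label{t:main}
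Let $m\ge3$, $d,r\ge1$ and $\varepsilon>0$, and let $\mathcal K\subset\mathcal V^r$ be compact. There are a block model satisfying Assumption \ref{a:1}(a) with $\ell\ge4$, and constants $\rho,\delta_0,C>0$ and $q\in(0,1)$, with the following property. For each loop $V\in\mathcal K$ there is a nonempty open set $\mathcal O_V\subset\R^N$ such that, for all $\beta\in\mathcal O_V$ and all $\delta\in(0,\delta_0]$:
\begin{enumerate}[(i)]
\item problem \eqref{e:feas} is inconsistent;
\item for every $\lambda\in[0,1]$, each orbit of $T_\lambda$ starting in $U_\rho$ converges linearly, modulo the global phase, to an orbit on an invariant torus $M_\lambda$, as in Theorem \ref{t:reduction}(i) and (iii);
\item for every $\lambda\in[0,1]$, the relative phases on $M_\lambda$ evolve by
\begin{equation}\label{e:main}
\varphi_\lambda(\psi)=\psi+\delta^2\big(V_\lambda(\psi)+E_\lambda(\psi)\big),\qquad\|E_\lambda\|_{C^r}<\varepsilon .
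\end{equation}
\end{enumerate}
Statements (ii) and (iii) persist under the perturbations \eqref{e:perturb}.
\end{theorem}

\begin{proof}
Choose loops $V^1,\dots,V^n$ such that each $V\in\mathcal K$ is within $\varepsilon/4$ of one of them. By Theorem \ref{t:dense} there are networks, with noise vectors $\beta^i$ and forces $F^i$, such that $\Delta F^i$ is within $\varepsilon/4$ of $V^i$. Apply Lemma \ref{l:realize} to their direct sum, with $\ell\ge4$. Extend $\beta^i$ by zero to the other summands. For the noise direction $\sqrt\ell\,\iota\beta^i$, the drift of the resulting block model is $\Delta F^i$.

By \eqref{e:force} the drift is a quadratic map from $\R^N$ to $\mathcal X^r$, and hence continuous. So there is a bounded open neighborhood of $\sqrt\ell\,\iota\beta^i$ on which the drift stays within $\varepsilon/4$ of $\Delta F^i$. Remove the proper subspace $L\cap\R^N$ from this neighborhood and call the result $\mathcal O_i$. For $V\in\mathcal K$ choose $V^i$ within $\varepsilon/4$ of $V$ and put $\mathcal O_V:=\mathcal O_i$.

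For $\beta\in\mathcal O_V$ the vector $b$ is not constant on all blocks. Thus $A_m$ does not meet $A_1\cap A_2=L$, which is (i). For the remaining statements, apply Theorem \ref{t:reduction} with $\mathcal B=\bigcup_i\mathcal O_i$ and decrease $\delta_0$ until $C\delta_0<\varepsilon/4$.
\end{proof}

\begin{remark}[sharpness]
Among block models satisfying Assumption \ref{a:1}, neither $V_0=V_1$ nor $m\ge3$ can be dropped. By Proposition \ref{p:rigid}(ii) and Theorem \ref{t:reduction}, a family that satisfies \eqref{e:main} for all small $\delta$ has $\|V_0-V_1\|_{C^r}\le2\varepsilon$. For $m=2$ and $\lambda<1$, Proposition \ref{p:rigid}(iii) shows that, to leading order, the phases perform gradient descent on a function that does not depend on $\lambda$.
\end{remark}

\begin{remark}[uniquely solvable problems]
For each fixed $\delta$, the same dynamics occur in problems whose noiseless version has only one solution up to the global phase. By \cite[Theorem 1.1]{CEHV}, if $N\ge4n-4$, then for an open dense set of $n$-dimensional subspaces of $\Cbb^N$ the magnitudes $|x|$ determine each $x$ in the subspace up to the global phase. This applies with $n=d+1$, since $\ell\ge4$. Choose a unitary map $\Omega$ with $\|\Omega-\Id\|\le\delta^3/2$ such that $\Omega L$ has this property, and put $\tilde A_i:=\Omega A_i$. Then \eqref{e:perturb} holds with $\tilde b=b$. The signal $x^*=\Omega\one$ is determined by the linear constraints and its exact magnitudes, and $b-|x^*|=O(\delta)$. These subspaces depend on $\delta$, and the problems become ill-conditioned as $\delta\to0$.
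\end{remark}

The first corollary shows that reconstructions obtained with different parameters need not approach each other as the noise tends to zero.

\begin{corollary}[prescribed limits]\label{c:limits}
Let $m\ge3$, $d\ge1$ and $0<\varepsilon\le1/2$. Let $\lambda\mapsto z_\lambda\in\R^d$ be continuous on $[0,1]$, with $z_0=z_1$ and $\|z_\lambda\|\le1/2$. There are a block model, a nonempty open set $\mathcal O\subset\R^N$ and $\rho',\delta_0>0$ such that the following holds for all $\beta\in\mathcal O$, $\delta\in(0,\delta_0]$ and $\lambda\in[0,1]$. From every starting point with $\|\psi\|\le1$ and $\|\eta\|\le\rho'$, the iterates of $T_\lambda$ converge R-linearly, modulo the global phase, to a point whose relative phases are within $\varepsilon$ of $z_\lambda$.
\end{corollary}

\begin{proof}
Using a cutoff function, choose a loop with $V_\lambda(\psi)=z_\lambda-\psi$ for $\|\psi\|\le3/2$. Apply Theorem \ref{t:main} with $r=1$ and $\delta_0\le1$. By \eqref{e:main}, $\varphi_\lambda$ maps the ball $\|\psi\|\le3/2$ into itself and has Lipschitz constant at most $1-\delta^2/2$ there. Its fixed point $\psi^*$ satisfies $\|\psi^*-z_\lambda\|=\|E_\lambda(\psi^*)\|<\varepsilon$. For small $\rho'$ and $\delta_0$, the point $\hat x$ of Theorem \ref{t:reduction}(iii) has its relative phases in this ball. The claim follows.
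\end{proof}

The second corollary distributes convergence and chaos over the parameter interval in a prescribed way. By chaos we mean the two properties in part (ii): the iterates do not converge, and the limiting orbit has a positive Lyapunov exponent.

\begin{corollary}[prescribed convergence and chaos]\label{c:chaos}
Let $m\ge3$. Let $\Lambda_1,\Lambda_2$ be disjoint closed subsets of $[0,1]$, each containing both endpoints or neither. There are a block model with $d=7$, a nonempty open set $\mathcal O\subset\R^N$, an open set $\mathcal U\subset\Ebb$ that meets $M$, and $c_0,\delta_0>0$ such that the following hold for all $\beta\in\mathcal O$, $\delta\in(0,\delta_0]$ and $x^{(0)}\in\mathcal U$.
\begin{enumerate}[(i)]
\item If $\lambda\in\Lambda_1$, the iterates $x^{(k)}=T_\lambda^kx^{(0)}$ converge R-linearly modulo the global phase.
\item If $\lambda\in\Lambda_2$, then
\[
\liminf_{k\to\infty}\dph(x^{(k+1)},x^{(k)})\ge c_0\delta^2,
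\]
and the same is true of the shadows $P_{A_1}x^{(k)}$. Moreover, the relative phases converge linearly to an orbit $\varphi_\lambda^k(\hat\psi)$ with
\[
\liminf_{k\to\infty}\frac1k\log\|D\varphi_\lambda^k(\hat\psi)\|\ge c_0\delta^2 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The suspension of a hyperbolic automorphism of the two-dimensional torus is an Anosov flow, without equilibria, on a compact three-dimensional manifold $\Sigma$ (see \cite{KH}). By Whitney's theorem we may embed $\Sigma$ in the ball $\|\psi\|<1/2$ of $\R^7$. Identify a tubular neighborhood with a disc bundle in the normal bundle. Lift the vector field by a metric connection and add the field $-v$ on each normal fiber. A cutoff then gives a smooth $\pi$-periodic field $V^{(2)}$, whose flow $\Phi^t$ has $\Sigma$ as a hyperbolic attractor.

Extend a field of cones around the unstable direction continuously to a neighborhood of $\Sigma$. For a large time $t_0$ and a thin open tube $O$ around $\Sigma$, contained in the unit ball, we then have:
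\begin{enumerate}[(a)]
\item $\Phi^{t_0}(\overline O)\subset O$;
\item $V^{(2)}$ does not vanish on $\Phi^t(\overline O)$ for $0\le t\le t_0$;
\item on $\overline O$, the derivative $D\Phi^{t_0}$ maps the nonzero vectors of each closed cone into the interior of the cone at the image point, and expands them by a factor greater than $2$.
\end{enumerate}

Pick $z\in\Sigma$ and a smooth $\pi$-periodic field $V^{(1)}$ equal to $z-\psi$ for $\|\psi\|\le3/2$. Choose a continuous $\vartheta:[0,1]\to[0,1]$ with $\vartheta(0)=\vartheta(1)$ that equals $1$ on $\Lambda_1$ and $0$ on $\Lambda_2$. Apply Theorem \ref{t:main}, with $r=1$ and a small $\varepsilon$, to the loop
\[
V_\lambda:=\vartheta(\lambda)V^{(1)}+(1-\vartheta(\lambda))V^{(2)} .
\]
Let $O'$ be an open neighborhood of $\Sigma$ with closure in $O$, chosen independently of $\varepsilon$. Let $\mathcal U$ consist of the points with $\psi\in O'$ and $\|\eta\|<\rho'$. For small $\rho'$ and $\delta_0$, Theorem \ref{t:reduction}(iii) assigns to each $x^{(0)}\in\mathcal U$ a point $\hat x$ with relative phases $\hat\psi\in O$. Part (i) follows as in Corollary \ref{c:limits}.

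Let $\lambda\in\Lambda_2$ and $n:=\lceil t_0/\delta^2\rceil$. By \eqref{e:main}, $\varphi_\lambda$ is an Euler step of length $\delta^2$ for a field that is $\varepsilon$-close to $V^{(2)}$ in $C^1$. Gronwall's inequality, applied to the orbit and to its derivative, gives
\[
\|\varphi_\lambda^j-\Phi^{j\delta^2}\|_{C^1}\le C_2(\varepsilon+\delta^2)\qquad(0\le j\le n),
\]
where $C_2$ depends only on $V^{(2)}$ and $t_0$. Properties (a) and (c) are open in the $C^1$ topology, so they hold for $\varphi_\lambda^n$ when $\varepsilon$ and $\delta_0$ are small. Hence $\|D\varphi_\lambda^{kn}(\hat\psi)\|\ge2^k$ for all $k$. Since $\varphi_\lambda$ is a diffeomorphism, the exponent in (ii) is at least $(\log2)/n$.

By (b), the whole orbit of $\hat\psi$ stays in a region where $\|V^{(2)}+E_\lambda\|$ is bounded below by a positive constant. The relative phases of $x^{(k)}$ therefore eventually change by at least a constant multiple of $\delta^2$ in each step. Near $M$ they are Lipschitz functions with respect to $\dph$. They are also unchanged by $P_{A_1}$, because $L\subseteq A_1$. This proves the remaining claims in (ii).
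\end{proof}

\begin{remark}[cleaning up with cyclic projections]
The remark following \cite[Theorem 2]{DJL} proposes to pass from a limit of $T_\lambda$ to a nearby fixed point of cyclic projections, by iterating $P_{A_1}T_0$ from the shadow of that limit. For limits modulo the global phase, this can fail at every small noise level. Fix $\lambda\in(0,1)$ and take $\Lambda_1=\{\lambda\}$ and $\Lambda_2=\{0,1\}$ in Corollary \ref{c:chaos}. The iterates of $T_\lambda$ converge linearly, modulo the global phase, to a point of $M_\lambda$. Its shadow is $Z_\theta(\one+\delta\xi)+O(\delta^2)$. By the equation for $\xi$ in the proof of Proposition \ref{p:rigid}(i), $P_{A_1}T_0$ moves this shadow by only $O(\delta^2)$. The shadow is thus an almost fixed point of cyclic projections, with an error of smaller order than the noise. Its relative phases are within $\varepsilon$ of $z\in\Sigma$, so for small $\varepsilon$ and $\delta$ it lies in $\mathcal U$. Cyclic projections started from it therefore never converge, even modulo the global phase.
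\end{remark}

\end{document}
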